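# A short proof and a correction of the sure screening property of conditional quantile correlation learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Li and Fu (2019) state exponential error bounds for screening the predictors of a varying coefficient model by conditional quantile correlation, estimated with $L_n$ B-splines. We give a short proof of a corrected form of their theorem, using one scalar concentration inequality and one deterministic lemma. Under their conditions, the proof gives their bounds when $n=O(L_n^5)$, which covers the choice made in their simulations. For sub-Gaussian predictors it gives their bounds for every admissible $L_n$. In general, their sub-exponential tail condition requires a stretched-exponential term, and without this term the theorem is false. For splines of positive degree on equally spaced knots, we recover their uniform deviation bound for exactly those tuning sequences for which it is valid.

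**Keywords:** Sure screening; Conditional quantile correlation; B-splines; Sub-exponential predictors.

## 1 Introduction

In the varying coefficient model

$$Y=\beta_0(T)+\beta_1(T)X_1+\cdots+\beta_p(T)X_p+\varepsilon,\tag{1}$$

the effect of each predictor $X_j$ on the response $Y$ depends on an index variable $T$. When $p$ far exceeds the sample size $n$, one first discards the predictors of small marginal utility, following [1]. The retained set $\widehat{\mathcal M}$ should contain the active set $\mathcal M_*=\{j\ge1:\beta_j\not\equiv0\}$, whose size is denoted by $s_n$.

Utilities based on spline regression were studied in [2, 3], and kernel estimates of conditional correlations in [4, 5]. Xia, Li and Fu [6] proposed a robust utility $u_j$, with an estimator $\widehat u_j$ built from $L_n$ B-splines. For an exponent $\kappa>0$, put

$$a_n=L_nn^{-2\kappa},\qquad \pi_n=n\{L_n^2\exp(-\delta_1L_n^{-3}n)+L_n\exp(-\delta_2L_n^{-2}n^{1-4\kappa})\}.$$

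Their main result, Theorem 2.1 of the accepted manuscript, assumes the conditions of Section 2.2. It asserts that, for some $\delta_1,\delta_2>0$,

$$P\Big(\max_{j\le p}|\widehat u_j-u_j|>Ca_n\Big)=O(p\pi_n),\tag{2}$$

$$P(\mathcal M_*\not\subset\widehat{\mathcal M})=O(s_n\pi_n).\tag{3}$$

It also asserts that $P(\widehat{\mathcal M}=\mathcal M_*)\to1$ when the inactive utilities are $o(a_n)$. A restriction on $p$ is implicit in this last assertion, and we take it to be $p\pi_n\to0$.

The usual route to such bounds [2, 3] derives separate tail estimates for empirical moments and for the eigenvalues of Gram matrices, and then combines them term by term. A related uniform bound for spline fits appears in [7]. The proof in [6] is in a supplement that we have not seen, so our comparison of methods is with this usual route.

This paper makes three contributions.

Firstly, we give a short argument in which the random error of each spline fit is controlled by a single seminorm. This seminorm is a maximum of $2^{L_n}$ ordinary sample means, and the rate assumptions of [6] make a union bound over all of them harmless. The rest is deterministic. No separate tail estimates for eigenvalues, inverses, products or quotients are needed.

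Secondly, we show that **(2) and (3) are false in the generality stated**, so no proof can reach that statement. The estimator involves $X_j^2$, which need not have an exponential moment when $X_j$ is only sub-exponential.

Thirdly, we show that our corrected bounds, which use only the hypotheses of [6], lose nothing in the following sense. For splines of positive degree on equally spaced knots, every admissible choice of $L_n$ and $\kappa$ either satisfies (2) by our theorem or violates it in an explicit example.

The tools are classical, and we prove the versions we need. The truncation in Lemma A.1 is standard for heavy-tailed sums [8, 9], as is the use of one large observation for a lower bound. The banded matrix argument in Lemma A.2 follows [10, 11]. Sup-norm stability of the empirical spline projection is due to Huang [12]; see also [13].

Section 2 describes the procedure and states the results. Section 3 concludes, and the Appendix contains the proofs.

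## 2 Conditional Quantile Correlation Screening

### 2.1 Screening Methods

We observe $n$ independent copies of $(Y,X_1,\dots,X_p,T)$ and write $\mathbb P_n$ for the sample average. Fix $\tau\in(0,1)$. Let $Q$ be the $\tau$th quantile of $Y$, and let $\widehat Q=\inf\{y:\mathbb P_nI(Y\le y)\ge\tau\}$. Define

$$(F_{1j},F_{2j},F_{3j},F_{4j})=\big(I(Y>Q)X_j,\ I(Y>Q),\ X_j^2,\ X_j\big),\qquad m_{kj}(t)=\mathbb E(F_{kj}\mid T=t).$$

The squared conditional correlation of $I(Y>Q)$ and $X_j$ is $\rho_j^2=\phi(m_{1j},\dots,m_{4j})\le1$, where

$$\phi(z)=\frac{(z_1-z_2z_4)^2}{(z_2-z_2^2)(z_3-z_4^2)}.$$

The utility is $u_j=\mathbb E\rho_j^2(T)$.

Let $\mathbf B=(B_1,\dots,B_{L_n})'$ be the normalized B-spline basis on the support $\mathcal T$ of $T$. We adopt the usual conventions, left implicit in [6]: the knots are quasi-uniform, and the degree $q$ is fixed and at least the integer $r$ of (C3) below. We use three textbook facts [14, 15].

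- **(B1)** $B_l\ge0$, $\sum_lB_l=1$, and $B_lB_{l'}=0$ when $|l-l'|>q$.
- **(B2)** The eigenvalues of $L_n\int_{\mathcal T}\mathbf B\mathbf B'\,dt$ lie in a fixed compact subset of $(0,\infty)$.
- **(B3)** Each $m$ in the class $\mathcal B$ of (C3) admits a spline $g$ with $\|m-g\|_\infty=O(L_n^{-d})$, uniformly in $m$.

Put $\widehat G=\mathbb P_n(\mathbf B\mathbf B')$. The least squares fit to a vector $f\in\mathbb R^n$ is

$$\Pi f(t)=\mathbf B(t)'\widehat G^{-1}\mathbb P_n(\mathbf Bf),\qquad\text{where }\ \mathbb P_n(\mathbf Bf)=\frac1n\sum_i\mathbf B(T_i)f_i .$$

We identify functions of the data with their vectors of sample values. Let $\widehat F_{kj}$ be $F_{kj}$ with $\widehat Q$ in place of $Q$. The procedure of [6], with threshold $\nu_n$, is

$$\widehat m_{kj}=\Pi\widehat F_{kj},\qquad \widehat\rho_j^2=\phi(\widehat m_{1j},\dots,\widehat m_{4j}),\qquad \widehat u_j=\mathbb P_n\widehat\rho_j^2,\qquad \widehat{\mathcal M}=\{j:\widehat u_j>\nu_n\}.$$

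The estimated correlation is undefined if $\widehat G$ is singular or if the denominator of $\phi$ is nonpositive at some $T_i$. We then set $|\widehat u_j-u_j|=\infty$ and do not select $j$. Our upper bounds hold under any other convention as well.

### 2.2 Theoretical Properties

The following are the conditions of [6]. All constants and neighbourhood sizes are uniform in $j$ and $n$.

- **(C1)** $\mathcal T$ is a compact interval, on which $T$ has a density bounded away from zero and infinity.
- **(C2)** $P(|X_j|>x\mid T)\le K_1\exp(-x/K_2)$ almost surely.
- **(C3)** Every $m_{kj}$ lies in $\mathcal B=\{m:|m^{(r)}(s)-m^{(r)}(t)|\le M|s-t|^\alpha\text{ on }\mathcal T\}$, where $0<\alpha\le1$ and $d=r+\alpha>1/2$.
- **(C4)** Near $Q$, the conditional densities of $Y$ given $(X_j,T)$ and given $T$ are bounded away from zero and infinity and have bounded derivatives.
- **(C5)** $\mathrm{Var}\{I(Y>Q)\mid T=t\}\ge K_3>0$ and $\mathrm{Var}(X_j\mid T=t)\ge K_4>0$ on $\mathcal T$.
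- **(C6)** $\min_{j\in\mathcal M_*}u_j\ge2Ca_n$ for some $C>0$.
- **(C7)** $n^{2\kappa}L_n^{-1/2-d}\to0$, and $n^{2\kappa-\iota}L_n^{-1/2}\to0$ for some $\iota\in(0,1/2)$.

We also consider an optional sub-Gaussian condition, of the kind used in [5].

- **(C2′)** $\mathbb E\exp(X_j^2/K)\le K$ for some constant $K$.

Write

$$R_n=\min(L_n^{-3}n,\ L_n^{-2}n^{1-4\kappa}),\qquad \eta_n=\min(a_n,\ 1/L_n).$$

**Remark 1:** The rate assumption in the theorem of [6] is exactly $R_n\to\infty$, and $R_n$ is the order of the exponent in $\pi_n$. Since $n\eta_n^2=\min(L_n^2n^{1-4\kappa},L_n^{-2}n)$ and $\eta_n\le1/L_n$, we have

$$n\eta_n^2\ge L_nR_n,\qquad n/L_n\ge n\eta_n\ge L_n^2R_n.\tag{4}$$

**Theorem 2.1.** *(Sure Screening Property) Assume (C1)–(C5), (C7) and $R_n\to\infty$. Let $\theta=1/2$, or let $\theta=1$ if (C2′) also holds. For each $C>0$ there is $\delta>0$ such that:*

*(i) We have*

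$$P\Big(\max_{j\le p}|\widehat u_j-u_j|>Ca_n\Big)=O\Big(pn\big\{e^{-\delta n\eta_n^2}+e^{-\delta(n\eta_n)^\theta}\big\}\Big).$$

*(ii) If (C6) holds with this $C$ and $\nu_n=Ca_n$, then*

$$P(\mathcal M_*\not\subset\widehat{\mathcal M})=O\Big(s_nn\big\{e^{-\delta n\eta_n^2}+e^{-\delta(n/L_n)^\theta}\big\}\Big).$$

*(iii) If in addition $\max_{j\notin\mathcal M_*}u_j=o(a_n)$, then $P(\widehat{\mathcal M}\ne\mathcal M_*)$ obeys the bound in (ii) with $p$ in place of $s_n$. In particular, it tends to zero when $\log(pn)=o(\min\{n\eta_n^2,(n/L_n)^\theta\})$.*

**Corollary 2.1.** *(The Original Bounds) Under the hypotheses of the corresponding parts of Theorem 2.1:*

*(i) Bound (2) holds if (C2′) holds or $R_n^2=O(n\eta_n)$.*

*(ii) Bound (3) holds if (C2′) holds or $R_n^2=O(n/L_n)$.*

*(iii) In either case of (ii), $P(\widehat{\mathcal M}\ne\mathcal M_*)=O(p\pi_n)$.*

*Both conditions on $R_n$ are satisfied if $n=O(L_n^5)$ or $\kappa\ge1/6$.*

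**Remark 2:** The choice $L_n=\lfloor n^{1/5}\rfloor+1$ used in the simulations of [6] is thus covered with no added assumption. Under (C2′), (4) shows that our exponent improves on $R_n$ by a factor of order at least $L_n$.

To see that the conditions on $R_n$ are necessary, take $p=1$ and

$$Y=X_1+\varepsilon,\qquad \varepsilon=SX_1+U.\tag{5}$$

Here $T,X_1,S,U$ are independent, $T$ is uniform on $[0,1]$, $X_1$ has the Laplace density $e^{-|x|}/2$, $S$ is a uniform random sign, and $U\sim N(0,1)$. The error is symmetric given $(X_1,T)$, and $\mathcal M_*=\{1\}$.

**Theorem 2.2.** *(Sharpness) Model (5) satisfies (C1)–(C5), and $u_1>0$. Use splines of degree $q\ge1$ on equally spaced knots, and assume (C7) and $R_n\to\infty$. For each $C>0$ there is a constant $A$ such that, for large $n$:*

*(i) $P(\widehat u_1\text{ is defined and }|\widehat u_1-u_1|>Ca_n)\ge\exp(-A\sqrt{n\eta_n})$. Hence (2) holds only if $R_n^2=O(n\eta_n)$.*

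*(ii) $P(\widehat u_1\text{ is undefined})\ge\exp(-A\sqrt{n/L_n})$. Hence, under the convention of Section 2.1, (3) holds only if $R_n^2=O(n/L_n)$.*

*(iii) If $L_n=\lfloor n^{1/20}\rfloor$, $\kappa=1/40$ and $C=u_1/2$, then $P(\widehat u_1\text{ is defined and }\widehat u_1<Ca_n)\ge\exp(-An^{3/5})$.*

**Remark 3:** The choices in (iii) satisfy (C6) and (C7), and they give $R_n\asymp n^{4/5}$. They therefore contradict both (2) and (3), however an undefined estimate is treated.

## 3 Concluding Remarks

The correction concerns the size of the error probability, and hence the admissible dimension. The screening procedure remains consistent under the conditions of Theorem 2.1(iii). The stretched-exponential term comes only from the fit to $X_j^2$. We have not treated the censored version of the procedure in [6].

## Appendix

Write $L=L_n$. The constants in $\lesssim$, and the positive constants $c$ and $A$, do not depend on $n$, $j$ or the accuracy levels $\eta,\zeta$ below. Sections A.1 and A.2 contain the whole proof of the upper bounds.

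### A.1 Two Lemmas

**Lemma A.1.** *If $0<\theta\le1$ and $\mathbb E\exp(|W|^\theta/K)\le K$, then for every $\eta>0$,*

$$P(|\mathbb P_nW-\mathbb EW|>\eta)\lesssim e^{-cn\eta^2}+ne^{-c(n\eta)^\theta},$$

*with constants depending only on $K$ and $\theta$.*

*Proof.* Let $V=\min(W,n\eta)$. For $0\le\lambda\le(n\eta)^{\theta-1}/(2K)$ we have $\lambda V_+\le|W|^\theta/(2K)$. The inequality $e^x\le1+x+x^2e^{x_+}$ then gives

$$\mathbb Ee^{\lambda V}\le1+\lambda\mathbb EW+\lambda^2\,\mathbb E\{W^2e^{|W|^\theta/(2K)}\}\le\exp(\lambda\mathbb EW+A\lambda^2).$$

Take $\lambda=\min\{\eta/(2A),(n\eta)^{\theta-1}/(2K)\}$. By Markov's inequality,

$$P(\mathbb P_nW>\mathbb EW+\eta)\le P(\mathbb P_nV>\mathbb EW+\eta)+nP(W>n\eta)\le e^{-n\lambda\eta/2}+nKe^{-(n\eta)^\theta/K}.$$

Apply the same bound to $-W$. ∎

For $\sigma\in\{-1,1\}^L$ let $g_\sigma=\sum_l\sigma_lB_l$, so that $|g_\sigma|\le1$ by (B1). Define the seminorm

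$$N(f)=\sum_l|\mathbb P_n(B_lf)|=\max_\sigma\mathbb P_n(g_\sigma f)\le\mathbb P_n|f|.\tag{A.1}$$

**Lemma A.2.** *Assume (C1). There is $c_0>0$ with the following property. If every entry of $\widehat G-\mathbb E\widehat G$ is at most $c_0/L$ in absolute value, then $\widehat G$ is invertible and, for all $f\in\mathbb R^n$ and $m\in\mathcal B$,*

$$\|\Pi f\|_\infty\lesssim LN(f),\qquad \mathbb P_n|\Pi f|\lesssim N(f),\qquad \|\Pi m-m\|_\infty\lesssim L^{-d}.$$

*Proof.* By (B1), $L(\widehat G-\mathbb E\widehat G)$ has spectral norm at most $(2q+1)c_0$. For small $c_0$, (B2) and (C1) therefore place the eigenvalues of $L\widehat G$ in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$. In particular,

$$\mathbb P_nB_l=\sum_{l'}\widehat G_{ll'}\le(2q+1)\lambda_1/L.\tag{A.2}$$

Put $H=I-L\widehat G/\lambda_1$. Each row of $H^k$ has at most $2qk+1$ nonzero entries, each of modulus at most $(1-\lambda_0/\lambda_1)^k$. So the symmetric matrix $\widehat G^{-1}=(L/\lambda_1)\sum_{k\ge0}H^k$ has absolute row and column sums $\lesssim L$. The coefficient vector $\gamma=\widehat G^{-1}\mathbb P_n(\mathbf Bf)$ thus satisfies

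$$\|\gamma\|_1\lesssim LN(f),\qquad \|\gamma\|_\infty\lesssim\max_i|f_i|,$$

where the second bound uses (A.2).

The first two claims follow because $\|\Pi f\|_\infty\le\|\gamma\|_\infty\le\|\gamma\|_1$ and $\mathbb P_n|\Pi f|\lesssim\|\gamma\|_1/L$. For the third, take $g$ from (B3), write $\Pi m-m=\Pi(m-g)-(m-g)$, and use the bound on $\|\gamma\|_\infty$. ∎

### A.2 Proofs of Theorem 2.1 and Corollary 2.1

Fix $j$ and drop it from the notation. By (C7), $L\to\infty$ and $L^{-d}=o(a_n)$. Let $n$ be large and let $0<\eta\le\zeta\le c_1/L$, where $c_1\le c_0$ is a small constant chosen in Step 2.

*Step 1: one event.* By (C4), there are $y_-<Q<y_+$ with $P(Y\le y_\pm)=\tau\pm2\eta$ and $y_+-y_-\lesssim\eta$. Put $D=(1+|X|)I(y_-\le Y\le y_+)$. Conditioning on $(X,T)$ and using (C4) and (C2) gives $\mathbb ED\lesssim\eta$.

Let $\Omega$ be the event that $|\mathbb P_nW-\mathbb EW|\le\eta$ for every $W$ in the list

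$$B_lB_{l'},\qquad I(Y\le y_\pm),\qquad D,\qquad \rho^2,\qquad g_\sigma\cdot(F_k-m_k)\quad(k=1,2,4),$$

and that $|\mathbb P_nW-\mathbb EW|\le\zeta$ for every $W=g_\sigma\cdot(F_3-m_3)$.

There are $O(2^L)$ variables in all. The functions $m_k$ are bounded by (C2). Hence $|W|\lesssim1+|X|$ in the first group and $|W|\lesssim1+X^2$ in the second. Lemma A.1, with exponents $1$ and $\theta$ respectively, yields

$$P(\Omega^c)\lesssim n2^L\big\{e^{-cn\eta^2}+e^{-c(n\zeta)^\theta}\big\}.\tag{A.3}$$

*Step 2: a deterministic bound on $\Omega$.* Since $\mathbb P_nI(Y\le y_-)<\tau<\mathbb P_nI(Y\le y_+)$, we have $\widehat Q\in[y_-,y_+]$, and so $|\widehat F_k-F_k|\le D$. Each $g_\sigma\cdot(F_k-m_k)$ has mean zero. Thus (A.1) gives

$$N(\widehat F_k-m_k)\le\eta+\mathbb P_nD\lesssim\eta\quad(k\ne3),\qquad N(\widehat F_3-m_3)\le\zeta.$$

Apply Lemma A.2 to $\widehat m_k-m_k=\Pi(\widehat F_k-m_k)+(\Pi m_k-m_k)$ to obtain

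$$\|\widehat m_k-m_k\|_\infty\lesssim L\zeta+L^{-d},\qquad
\mathbb P_n|\widehat m_k-m_k|\lesssim\begin{cases}\eta+L^{-d},&k\ne3,\\ \zeta+L^{-d},&k=3.\end{cases}\tag{A.4}$$

By (C5), both factors in the denominator of $\phi$ are bounded away from zero on a cube of fixed size centred at $(m_1(t),\dots,m_4(t))$. The gradient of $\phi$ is bounded there, uniformly in $t$. For small $c_1$ and large $n$, (A.4) places the fitted vector in this cube, so $\widehat u$ is defined.

Now change the third coordinate first, which multiplies $\phi$ by $(m_3-m_4^2)/(\widehat m_3-m_4^2)$, and then change the other three. This shows that

$$|\widehat\rho^2-\rho^2|\lesssim\rho^2|\widehat m_3-m_3|+\sum_{k\ne3}|\widehat m_k-m_k|.$$

By (A.4), the sample average of the first term on the right is $\lesssim\zeta+L^{-d}$, because $\rho^2\le1$. It is also $\lesssim(u+\eta)(L\zeta+L^{-d})$, because $|\mathbb P_n\rho^2-u|\le\eta$. Hence, on $\Omega$,

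$$|\widehat u-u|\le A\{\eta+L^{-d}+\zeta\min(1,Lu)\}.\tag{A.5}$$

*Step 3: the choice of $\eta$ and $\zeta$.* With $A$ from (A.5), let $c_2=\min\{c_1,1/(4A),C/(8A)\}$ and $\eta=c_2\eta_n$. By (4) and $R_n\to\infty$, both $n\eta^2/L$ and $(n\zeta)^\theta/L$ tend to infinity. The factor $2^L$ in (A.3) can therefore be dropped after halving $c$.

For (i), take $\zeta=\eta$. Then (A.5) gives $|\widehat u-u|\le Ca_n$ for large $n$. Sum (A.3) over $j\le p$.

For (ii) and (iii), take $\zeta=c_2/L$. Then (A.5) gives $|\widehat u-u|\le(\nu_n+u)/4$ for large $n$. Thus $u\ge2\nu_n$ implies $\widehat u>\nu_n$, and $u\le\nu_n/2$ implies $\widehat u<\nu_n$. Sum (A.3) over $j\in\mathcal M_*$ for (ii), and over $j\le p$ for (iii). ∎

*Proof of Corollary 2.1.* In each case listed, (4) shows that both exponents in the relevant part of Theorem 2.1 are $\gtrsim R_n$. Moreover, $ne^{-cR_n}\le\pi_n$ when $\delta_1=\delta_2=c$. This proves (i)–(iii).

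If $n=O(L^5)$, then $R_n\le n/L^3=O(L^2)$, so $R_n^2=O(n\eta_n)$ by (4). If $\kappa\ge1/6$, then $R_n^2\le n^{2-8\kappa}/L^4\le n^{1-2\kappa}/L\le n\eta_n$. Finally, $n\eta_n\le n/L$. ∎

### A.3 Proof of Theorem 2.2

We drop the predictor index, so that $X_i$ now denotes the $i$th observation of the single predictor $X$.

In model (5), the vector $m=(m_1,\dots,m_4)$ is constant, and the two conditional variances are $\tau(1-\tau)$ and $2$. Given $(X,T)$, the density of $Y$ is $\{\varphi(y)+\varphi(y-2X)\}/2$, where $\varphi$ is the standard normal density. So (C1)–(C5) hold. Also $u>0$, since $P(Y>Q\mid X)$ is strictly increasing in $X$.

Define $\Omega$ with $\eta=\zeta=\eta_nR_n^{-1/4}$. Condition (C7) implies $\log n=o(L)$, so (4) and (A.3) give $P(\Omega)\to1$. On $\Omega$, by (A.4),

$$\|\widehat m_k-m_k\|_\infty=o(1),\qquad \mathbb P_n|\widehat m_k-m_k|=o(a_n).\tag{A.6}$$

When $S_i=-1$ we have $Y_i=U_i$. At indices of this kind, selected using only the $S_i$ and $T_i$, we may replace $X_i$ by fresh Laplace variables. This changes neither the responses nor the law of the sample.

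*Step 1: a negative weight.* For (i) and (ii), relabel the sample so that $T_1=\min_iT_i$. Let $h_i=(\Pi e_1)(T_i)$, where $e_1$ is the first unit vector. Since $N(e_1)=1/n$, Lemma A.2 gives

$$\max_i|h_i|\lesssim L/n,\qquad \sum_i|h_i|\lesssim1\qquad\text{on }\Omega.$$

The normal equations give $\sum_ih_ig(T_i)=g(T_1)$ for every spline $g$. In particular, $\sum_ih_i=1$ and $\sum_ih_i^2=h_1$.

Let $\Delta\asymp1/L$ be the knot spacing, and use the standard basis with repeated boundary knots. Then $B_1$ and $B_2$ are fixed continuous functions of $t/\Delta$. They satisfy $B_1(0)=1$, $B_2(0)=0$, $B_1=0$ on $[\Delta,1]$, and $B_2>0$ on $(0,\Delta]$. So for each fixed $\omega\in(0,1)$ there is $K_\omega>0$ such that $g=B_1-K_\omega B_2\le0$ on $[\omega\Delta,1]$.

With probability tending to one, $g(T_1)\ge1/2$ and at most $2n\omega\Delta$ of the $T_i$ lie in $[0,\omega\Delta]$. Add these two requirements to $\Omega$. Since $g_+\le1$ and $g_-\le K_\omega B_2$,

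$$\tfrac12\le\sum_ih_ig(T_i)\le2n\omega\Delta\max_i|h_i|+K_\omega\max_i(h_i)_-\sum_iB_2(T_i).$$

Fix $\omega$ so small that the first term on the right is at most $1/4$. By (A.2),

$$\min_ih_i\le-cL/n.\tag{A.7}$$

*Step 2: one large observation.* The event $\Omega'=\Omega\cap\{S_1=-1,|X_1|\le1\}$ has probability at least $1/4$ for large $n$. On $\Omega'$, replace $X_1$ by a value $x$ with $0\le x=O(\sqrt{n/L})$. This adds $h_i(x^2-X_1^2)$ to $\widehat m_3(T_i)$ and changes each other fit by at most $|h_i|(x+1)$. By (A.6) and $n^{-1/2}=o(a_n)$, the new fitted vector at $T_i$ is

$$m+(0,0,h_ix^2,0)+\xi_i,\qquad \max_i\|\xi_i\|=o(1),\qquad \mathbb P_n\|\xi\|=o(a_n),\tag{A.8}$$

uniformly in $x$. The numerator of $\phi$ and the first factor of its denominator stay bounded away from zero. The second factor is $v_i(x)=2+h_ix^2+o(1)$. Its derivative is $2h_i\{x-\widehat m_4(T_i)\}=o(1)$, where $\widehat m_4$ denotes the new fit.

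A fresh Laplace variable falls in a given subinterval of $[0,b]$ of length at least $n^{-3}$ with probability at least $n^{-3}e^{-b}/2$. Since $n\eta_n\ge\sqrt n$ for large $n$, powers of $n$ can be absorbed into the constant $A$. It therefore suffices to exhibit such an interval of values $x$ for each outcome in $\Omega'$, with $b\lesssim\sqrt{n\eta_n}$ for (i) and $b\lesssim\sqrt{n/L}$ for (ii).

*Step 3: parts (i) and (ii).* By (A.7), there is $A_1$ such that $\min_iv_i(x)<0$ throughout $[A_1\sqrt{n/L},2A_1\sqrt{n/L}]$. This gives the bound in (ii).

For (i), let $c_3\in(0,1)$ be a small constant, fixed below, and consider two cases.

Suppose first that $La_n\ge c_3$, so that $n/L\lesssim n\eta_n$. The first positive zero $x_0$ of $\min_iv_i$ lies in $[1,A_1\sqrt{n/L}]$. For $x\in[x_0-n^{-3},x_0)$, all the $v_i(x)$ are positive and one of them is at most $n^{-3}$. Hence $\widehat u\gtrsim n^2$, which exceeds $u+Ca_n$.

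Suppose next that $La_n<c_3$, so that $\eta_n=a_n$. Take $8Cna_n/u\le x^2\le16Cna_n/u$, and fix $c_3$ so small that $\max_i|h_i|x^2\le1/2$. Using (A.8) and the inequality $2/(2+z)\le1-z/2+z^2/2$ for $|z|\le1$, we get

$$\widehat u=\frac1n\sum_i\frac{2u}{2+h_ix^2}+o(a_n)\le u-\frac{ux^2}{2n}(1-h_1x^2)+o(a_n)\le u-2Ca_n+o(a_n).$$

This gives the bound in (i). The two necessity statements follow because $\pi_n\le2n^2\exp\{-\min(\delta_1,\delta_2)R_n\}$ for large $n$.

*Step 4: part (iii).* Return to the original labels. Let $J$ consist of the first $L^4$ indices with $S_i=-1$; they exist with probability tending to one. Put $x^2=4n/L^4$ and $w_i=(n/L^4)I(i\in J)$. Resample $X_i$ for $i\in J$. All the new values lie in $[x,x+1]$ with probability at least

$$(e^{-x-1}/2)^{L^4}\ge\exp(-An^{3/5}).$$

Condition on this event, which is independent of the original sample. The change in $(\widehat F_1,\dots,\widehat F_4)$ is $(0,0,4w,0)$ plus a remainder whose mean absolute value is $O_p(L^4x/n)=o_p(1/L)$. The set $J$ is independent of the $T_i$, and $\mathrm{Var}\,B_l(T)\lesssim1/L$. Hence

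$$N(w-1)=O_p(\sqrt{L/L^4})=o_p(1/L).$$

By Lemma A.2, (A.6) and $\Pi1=1$, the new fitted vector is $m+(0,0,4,0)+o_p(1)$, uniformly in $t$. Thus $\widehat u$ is defined with conditional probability tending to one, and it converges in conditional probability to $u/3$. Since $Ca_n\to u/2$, part (iii) follows. ∎

## References

[1] Fan J., Lv J. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 2008, **70**, 849-911.

[2] Fan J., Feng Y., Song R. Nonparametric independence screening in sparse ultra-high-dimensional additive models. *Journal of the American Statistical Association*, 2011, **106**, 544-557.

[3] Fan J., Ma Y., Dai W. Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. *Journal of the American Statistical Association*, 2014, **109**, 1270-1284.

[4] Liu J., Li R., Wu R. Feature selection for varying coefficient models with ultrahigh-dimensional covariates. *Journal of the American Statistical Association*, 2014, **109**, 266-274.

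[5] Zhou Y., Liu J., Hao Z., Zhu L. Model-free conditional feature screening with exposure variables. 2018, arXiv:1804.03637.

[6] Xia X., Li J., Fu B. Conditional quantile correlation learning for ultrahigh dimensional varying coefficient models and its application in survival analysis. *Statistica Sinica*, 2019, **29**, 645-669. Accepted manuscript SS-2016-0402.R2.

[7] Xia X. A robust partial correlation-based screening approach. 2021, arXiv:2107.11538.

[8] Nagaev S.V. Large deviations of sums of independent random variables. *Annals of Probability*, 1979, **7**, 745-789.

[9] Bakhshizadeh M., Maleki A., de la Peña V.H. Sharp concentration results for heavy-tailed distributions. 2020, arXiv:2003.13819.

[10] Demko S. Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis*, 1977, **14**, 616-619.

[11] Demko S., Moss W.F., Smith P.W. Decay rates for inverses of band matrices. *Mathematics of Computation*, 1984, **43**, 491-499.

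[12] Huang J.Z. Local asymptotics for polynomial spline regression. *Annals of Statistics*, 2003, **31**, 1600-1635.

[13] Chen X., Christensen T.M. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*, 2015, **188**, 447-465.

[14] de Boor C. *A Practical Guide to Splines*, revised edition. 2001, New York: Springer.

[15] DeVore R.A., Lorentz G.G. *Constructive Approximation*. 1993, Berlin: Springer.
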